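\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rp}{R^{\mathrm{pr}}_n}
\newcommand{\Rs}{R^{\mathrm{sub}}_{n,L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{A critical dimension for subsampling and pruning\\ in median forests}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent \citet{DS16} obtained the same risk bound for pruned median forests and for fully grown subsampled ones. We compare the risks themselves, for each regression function. We consider infinite forests, uniform covariates, homoscedastic noise, and depths $k$ such that $4k^22^k\le n$. In dimension $d\ge2$, we determine the risk for every square-integrable regression function, up to constants depending only on $d$, provided that the subsample size exceeds a constant times $\max\{2,(d/(d-1))^4\}^k$. This threshold is sharp. It follows that, for $d\ge7$, a tuned subsampled forest with leaves of bounded size loses at most a constant factor against a tuned pruned forest, and conversely once the leaf size exceeds a constant. In every dimension $d\le6$, the two methods can have different polynomial rates. Pruning wins on a step function for $2\le d\le6$, and subsampling wins on a linear function for $d=1$.
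\end{abstract}

\section{Introduction}

A random forest \citep{Br01} averages many randomized regression trees. Its variance can be controlled by stopping the trees early, which is called pruning, or by growing each tree fully on a small subsample. The second option makes each tree much cheaper to build, so it is useful to know whether it costs any accuracy.

\citet{DS16} studied this question for median forests, whose cells are cut at an empirical median along a random coordinate. For Lipschitz regression functions, they proved a risk bound that depends on the depth $k$ but not on the subsample size $a$, as long as $a\ge4\cdot2^k$. They concluded that the subsample size is immaterial in that range, and that the two methods perform alike when properly tuned. The roles of depth and subsampling were examined further by \citet{ZM21} and \citet{RBW24}.

Several authors have since sharpened the theory. \citet{Kl21} improved the exponent in the bound for median forests, and showed that the new exponent is exact for linear functions when cuts are made at midpoints, that is, for the centred forests of \citet{Bi12}. \citet{ABS23} proved that interpolating median forests are consistent, with a variance of order at most $(\ln n)^{-(d-1)/2}$. \citet{ZJB24} reached the minimax rate by changing the way directions are drawn. For median forests, these results are upper bounds over smoothness classes. Such bounds cannot tell whether two methods have comparable risks on a given function.

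We make this comparison for every square-integrable regression function. The answer depends on the dimension, and changes between $d=6$ and $d=7$ because
\[
(7/6)^4<2<(6/5)^4 .
\]
The main step is a relative perturbation bound: the effect of replacing midpoints by empirical medians is bounded by a multiple of the midpoint approximation error \emph{of the same function}.

Section \ref{S-def} fixes the notation. Section \ref{S-res} contains the main theorem and its consequences, and Section \ref{S-dis} discusses their scope. All proofs are in Section \ref{S-proofs}.

\section{First definitions}\label{S-def}

\subsection{General framework}

We observe independent copies $(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ of a pair $(\bX,Y)$ that satisfies the following assumption.

\medskip
\noindent\textbf{(A)} \emph{The vector $\bX$ is uniform on $[0,1]^d$ and $Y=m(\bX)+\varepsilon$, where $m\in\mathbb L^2([0,1]^d)$, $\E[\varepsilon|\bX]=0$ and $\V[\varepsilon|\bX]=\sigma^2<\infty$.}
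\medskip

No smoothness or boundedness of $m$ is required. The norm and inner product of $\mathbb L^2([0,1]^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. We write $u\asymp v$ when $u/v$ lies between two positive constants.

\subsection{Median forests}

We use the algorithm of \citet{DS16}. Let $k\ge1$ and $4\cdot2^k\le a\le n$. One tree is built as follows.
\begin{enumerate}
\item Draw $a$ observations uniformly without replacement, and start from the cell $[0,1]^d$.
\item In a cell containing $N$ of them, draw a coordinate uniformly and cut at the observation of rank $\lfloor N/2\rfloor+1$ along it. That observation goes to neither child.
\item Stop at depth $k$. At a point $\bx$, predict the mean response in the leaf containing $\bx$.
\end{enumerate}
The infinite forest $m_{a,k,n}(\bx)$ is the expectation of this prediction given the data. Its risk is
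\[
R_n(a,k)=\E\|m_{a,k,n}-m\|^2 .
\]
We work with the depths in $\mathcal K_n=\{k\ge1:4k^22^k\le n\}$. By Lemma \ref{L-noise} below, deeper forests have risk at least $c\sigma^2(\ln n)^{-(d+3)/2}$, so they cannot converge at a polynomial rate when $\sigma>0$.

A \emph{pruned} forest has $a=n$. A \emph{fully grown} forest with leaf size $L$, a fixed integer $L\ge4$, has $L2^k\le a\le2L2^k$. The fully grown forests of \citet{DS16} correspond to $L=4$. For $n$ large enough, the optimally tuned risks are
\[
\Rp=\min_{k\in\mathcal K_n}R_n(n,k),\qquad
\Rs=\min_{k\in\mathcal K_n}\ \min_{L2^k\le a\le2L2^k}R_n(a,k).
\]
The tuning may depend on $m$ and $\sigma$.

\section{Theoretical results}\label{S-res}

\subsection{The midpoint approximation error}

Let $\theta=(\theta_1,\dots,\theta_k)$ be independent uniform directions, and let $K_\ell(t)$ be the number of $s\le t$ with $\theta_s=\ell$. Let $Q_{\ell,j}$ average a function, in the variable $x_\ell$ only, over the dyadic intervals of length $2^{-j}$. Set
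\[
\Pi^0_t=\prod_{\ell=1}^dQ_{\ell,K_\ell(t)},\qquad b_t=b_t(m)=\|m-\E\Pi^0_tm\|.
\]
Thus $b_t$ is the approximation error of the centred forest of depth $t$. It is explicit in the Haar basis. With $H_{\ell,0}=Q_{\ell,0}$ and $H_{\ell,j}=Q_{\ell,j}-Q_{\ell,j-1}$,
\begin{equation}\label{haar}
b_t^2=\sum_{\bj\in\N^d}\P\big[K_\ell(t)<j_\ell\text{ for some }\ell\big]^2\,\|H_{1,j_1}\cdots H_{d,j_d}m\|^2 .
\end{equation}

\subsection{Main theorem}

For $d\ge2$, let
\[
q=1-\frac1d,\qquad\lambda=\max\{2,q^{-4}\},\qquad v_{n,k}=\frac{2^k}{n\,k^{(d-1)/2}},
\]
and let $m^\star(\bx)=\operatorname{sign}(x_1-1/2)$. Note that $b_k(m^\star)=q^k$, and that $\lambda=2$ exactly when $d\ge7$.

\begin{theorem}\label{T-main}
Let $d\ge2$. There are positive constants $c,C,L_0$, depending only on $d$, such that the following holds under {\bf (A)}, for all $k\in\mathcal K_n$ and $4\cdot2^k\le a\le n$.
\begin{enumerate}
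\item[(i)] For every $m$,
\begin{equation}\label{upper}
R_n(a,k)\le C\Big[\Big(1+\sqrt{\lambda^k/a}\Big)b_k(m)^2+\sigma^2v_{n,k}\Big].
\end{equation}
\item[(ii)] If $a\ge L_0\lambda^k$, then, for every $m$,
\begin{equation}\label{exact}
c\big[b_k(m)^2+\sigma^2v_{n,k}\big]\le R_n(a,k)\le C\big[b_k(m)^2+\sigma^2v_{n,k}\big].
\end{equation}
\item[(iii)] For $m=m^\star$, the bound \eqref{upper} is attained for all $a$:
\begin{equation}\label{step}
c\big[q^{2k}+a^{-1/2}+\sigma^2v_{n,k}\big]\le R_n(a,k)\le C\big[q^{2k}+a^{-1/2}+\sigma^2v_{n,k}\big].
\end{equation}
\end{enumerate}
\end{theorem}

The subsample size does not appear in the bounds \eqref{exact}. It is therefore immaterial, for all regression functions at once, when it exceeds $L_0\lambda^k$. For $d\ge7$, this is only a constant times the number of points needed to build the tree. For $d\le6$, it is exponentially larger, and $(iii)$ shows that its order cannot be lowered.

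The example $m^\star$ explains the value of $\lambda$. A proportion $q^k$ of the trees never cuts along the first coordinate on the way to $\bx$, which costs $q^{2k}$. The other trees miss the jump by a distance of order at least $a^{-1/2}$, which costs $a^{-1/2}$. When $a$ is of order $2^k$, the first loss hides the second exactly when $q^2\ge2^{-1/2}$. The content of $(i)$ is that no square-integrable function is more sensitive to subsampling than this one.

\begin{corollary}[Dimension at least seven]\label{C-high}
Assume {\bf (A)} and $d\ge7$. For all $n\ge n_0(d)$, $k\in\mathcal K_n$ and $4\cdot2^k\le a\le n$,
\[
R_n(a,k)\le C\,R_n(n,k),
\]
and $R_n(n,k)\le C\,R_n(a,k)$ if $a\ge L_02^k$. In particular, for $n\ge n_0(d,L)$,
\[
\Rs\le C\,\Rp\quad\text{if }L\ge4,\qquad\qquad\Rp\le C\,\Rs\quad\text{if }L\ge L_0 .
\]
None of the constants depends on $m$ or $\sigma$.
\end{corollary}

\begin{corollary}[Dimensions two to six]\label{C-low}
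Assume {\bf (A)} with $d\ge2$, $m=m^\star$ and $\sigma>0$. Let $L\ge4$, $\tilde n=n(\ln n)^{(d-1)/2}$ and $\tau=-2\ln q/(\ln2-2\ln q)$. As $n\to\infty$, with constants depending on $d$, $\sigma$ and $L$,
\[
\Rp\asymp\tilde n^{-\tau}+n^{-1/2},\qquad\Rs\asymp\tilde n^{-\min(\tau,1/3)} .
\]
Hence $\Rs/\Rp$ grows polynomially in $n$ when $2\le d\le6$.
\end{corollary}

The exponents of $1/n$ in Corollary \ref{C-low} are as follows.
\begin{center}
\begin{tabular}{l|ccccccc}
$d$&2&3&4&5&6&7&8\\\hline
pruned&$1/2$&$1/2$&0.454&0.392&0.345&0.308&0.278\\
fully grown&$1/3$&$1/3$&$1/3$&$1/3$&$1/3$&0.308&0.278
\end{tabular}
\end{center}
Jumps at the median of a covariate occur in Models 5 and 6 of the experiments of \citet{DS16}. They are not covered by the Lipschitz assumption of their theorem, so Corollary \ref{C-low} does not contradict it.

In dimension one, the equivalence fails in the opposite direction. The pruned forest is then a single tree, whereas subsampling moves the cuts and smooths the estimate. This mechanism is well known: see \citet{BY02} for bagging and \citet{AG14} for purely random forests. We include a short proof for median forests in order to cover all dimensions.

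\begin{proposition}[Dimension one]\label{P-one}
Assume {\bf (A)} with $d=1$, $m(x)=x$ and $\sigma>0$, and let $L\ge4$. For $n$ large enough, $\Rs\le Cn^{-3/4}$ and $\Rp\ge cn^{-2/3}$, with constants depending on $\sigma$ and $L$.
\end{proposition}

Together, these three statements show that \emph{there is a leaf size $L$ such that $\Rs\asymp\Rp$ in every model satisfying {\bf (A)} if and only if $d\ge7$}.

Finally, in these dimensions, \eqref{exact} shows how far the rate of \citet{DS16} can be improved under their smoothness assumption.

\begin{corollary}[Saturation]\label{C-lip}
Assume {\bf (A)} with $d\ge7$ and $\sigma>0$, and let $L\ge L_0$. For every nonconstant Lipschitz function $m$, as $n\to\infty$,
\[
\Rp\asymp\Rs\asymp\frac{\big(n(\ln n)^{(d-2)/2}\big)^{-\alpha}}{\sqrt{\ln n}},\qquad
\alpha=\frac{-2\ln(1-\frac1{2d})}{\ln2-2\ln(1-\frac1{2d})},
\]
with constants depending on $m$, $d$ and $\sigma$.
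\end{corollary}

The exponent $\alpha$ is that of the upper bound of \citet{Kl21}. It is thus exact for each nonconstant Lipschitz function, however smooth or sparse that function may be.

\section{Discussion}\label{S-dis}

For $d\ge7$, the equivalence between subsampling and pruning suggested by \citet{DS16} holds for each regression function separately, without regularity assumptions and without logarithmic loss. The reason is that random directions already cause an error larger than the one due to noisy medians. In lower dimension this is no longer so, and the best subsample size can be much larger than the number of leaves. For $m^\star$ with $\sigma>0$ and $d\in\{2,3\}$, \eqref{step} shows that the best rate, $n^{-1/2}$, requires $a$ to be proportional to $n$.

Our results have three limitations. First, the lower bound for general $m$ requires leaves of size at least $L_0$, a constant that we have not evaluated. We do not know whether smaller leaves can beat pruning by an unbounded factor when $d\ge7$. The upper bound and both counterexamples hold for every $L\ge4$. Second, we treat only infinite forests. Third, the proofs use that the cuts ignore the responses, and they do not apply to Breiman's splitting rule.

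\section{Proofs}\label{S-proofs}

We assume $d\ge2$, except in the proof of Proposition \ref{P-one}. The four lemmas below hold for all $k\ge1$ and $4\cdot2^k\le a\le n$.

\paragraph{The law of a tree.}
The prediction at $\bx$ uses only the directions along the path to $\bx$, and these are independent and uniform given the data. The infinite forest is therefore unchanged if all the nodes of depth $t$ use the same direction $\theta_{t+1}$. We adopt this convention.

Index the nodes of depth $t$ by binary words $w$ of length $t$, and write $w|s$ for the prefix of length $s$. Let $A_w$ be the cell of $w$, and $A_w^0$ the cell obtained with the same directions and midpoint cuts. Let $N_w$ be the number of observations in $A_w$, and $M_w=N_w+1$. Then $M_{w0}=\lceil M_w/2\rceil$ and $M_{w1}=\lfloor M_w/2\rfloor$. These numbers are deterministic, and for $t\le k$,
\begin{equation}\label{counts}
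M_w\ge4,\qquad a2^{-t-1}\le N_w\le a2^{-t}.
\end{equation}
Given an order statistic of a uniform sample, the points on either side of it form independent uniform samples. Hence, given $\theta$, the relative positions $B_w$ of the cuts are independent with laws $\mathrm{Beta}(M_{w0},M_{w1})$. Given also the cuts, the observations in each leaf are independent and uniform on that leaf.

Set $\rho_t=(2^t/a)^{1/4}$. The moments of the beta law give $\E(B_w-1/2)^2\le C\rho_t^4$ and $\E[\min(B_w,1-B_w)^{-2}]\le C$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{beta}
\E|B_w-1/2|\le C\rho_t^2,\qquad\E\,\frac{\max(B_w,1-B_w)}{\min(B_w,1-B_w)}\le1+C\rho_t^2 .
\end{equation}
Let $B_t(\bx)$ be the cut position at the node of depth $t$ containing $\bx$. This node is determined by $\theta$ and the cuts at smaller depths, so \eqref{beta} holds for $B_t(\bx)$ conditionally on them. Define
\[
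\Xi_+(\bx)=\prod_{t<k}2\max(B_t(\bx),1-B_t(\bx)),\qquad\Xi_-(\bx)=\prod_{t<k}2\min(B_t(\bx),1-B_t(\bx)),
\]
and $\Xi=\Xi_+/\Xi_-$. Note that $\Xi_-\le1\le\Xi_+$. Let $I_\ell(\bx)$ be the $\ell$-th side of the leaf containing $\bx$. Since $\sum_{t<k}\rho_t^2\le C$,
\begin{equation}\label{xi}
\Xi_-(\bx)\le2^{K_\ell(k)}|I_\ell(\bx)|\le\Xi_+(\bx),\qquad\E[\Xi(\bx)\,|\,\theta]\le C .
\end{equation}

Finally, let $\Pi_t$ be the orthogonal projection onto the functions that are constant on the cells $A_w$ of depth $t$. Put
\[
G=\Pi_k-\Pi_k^0,\qquad T=\E\Pi_k,\qquad P=\E\Pi_k^0,\qquad r_t=\|m-\Pi_t^0m\| .
\]
For a random function $F$, write $\|F\|_\theta=\E[\|F\|^2\,|\,\theta]^{1/2}$.

\begin{proof}[Proof of Theorem \ref{T-main}]
Write $m_{a,k,n}(\bx)=\sum_iW_i(\bx)Y_i$, where the weights depend only on the covariates, and let $\bar m(\bx)=\sum_iW_i(\bx)m(\bX_i)$. Since the observations are uniform in their leaves, $\E\bar m=Tm$. Hence
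\begin{equation}\label{decomp}
R_n(a,k)=\|m-Tm\|^2+\E\|\bar m-Tm\|^2+\sigma^2\int\E\sum_iW_i(\bx)^2\,d\bx .
\end{equation}
By Lemma \ref{L-noise} below, the last term lies between $c\sigma^2v_{n,k}$ and $C\sigma^2v_{n,k}$.

\medskip\noindent\textbf{Approximation error.}
Let $e=\E\|Gm\|_\theta$. We use the two bounds of Lemma \ref{L-key} below. If $d\le6$, then $2^{1/4}q<1$ and $\rho_tq^{t-k}=(\lambda^k/a)^{1/4}(2^{1/4}q)^t$. Thus \eqref{key1} gives
\begin{equation}\label{low}
\|Tm-Pm\|\le e\le C(\lambda^k/a)^{1/4}b_k .
\end{equation}
If $d\ge7$, then $2^{1/4}q>1$ and $\rho_tq^{t-k}=\rho_k(2^{1/4}q)^{-(k-t)}$. Thus \eqref{key2} and \eqref{key1} give
\begin{equation}\label{high}
\|Tm-Pm\|\le C(2^k/a)^{1/4}\ln(a/2^k)\,b_k,\qquad e\le C\sqrt k\,(2^k/a)^{1/4}b_k .
\end{equation}
Recall that $\|m-Pm\|=b_k$. In both cases, $\|m-Tm\|^2\le C(1+\sqrt{\lambda^k/a})b_k^2$. Moreover, for $L_0\ge4$ large enough, $a\ge L_0\lambda^k$ implies $\|m-Tm\|\ge b_k/2$.

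\medskip\noindent\textbf{Fluctuations of the design.}
Let $\hat m$ be one tree fitted to the noiseless responses $m(\bX_i)$. Given $\theta$ and the cuts, its value on $A_w$ is the mean of $m$ at $N_w$ independent uniform points. By \eqref{counts},
\[
\|\hat m-\Pi_km\|_\theta\le(2^{k+1}/a)^{1/2}\|m-\Pi_km\|_\theta\le(2^{k+1}/a)^{1/2}\big(r_k+\|Gm\|_\theta\big).
\]
Let $\psi$ be the average of $\hat m$ over $\theta$, the subsample being fixed. Minkowski's inequality and \eqref{rk} yield
\[
\big(\E\|\psi-Pm\|^2\big)^{1/2}\le\E\|\hat m-\Pi_k^0m\|_\theta\le2e+C(k2^k/a)^{1/2}b_k .
\]
Now $\bar m(\bx)$ is a $U$-statistic of order $a$ with kernel $\psi(\bx)$. The variance of such a statistic is at most $a/n$ times that of its kernel \citep{Ho48}. Therefore
\[
\E\|\bar m-Tm\|^2\le C\,\frac an\,e^2+C\,\frac{k2^k}n\,b_k^2 .
\]
The second term is at most $Cb_k^2$ because $k\in\mathcal K_n$. For $d\le6$, the first term is at most $C\sqrt{\lambda^k/a}\,b_k^2$ by \eqref{low}. For $d\ge7$, it is at most $Ck(2^k/n)^{1/2}b_k^2\le Cb_k^2$ by \eqref{high}. This proves $(i)$ and $(ii)$.

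\medskip\noindent\textbf{The step function.}
The upper bound in $(iii)$ follows from $(i)$. For the lower bound, observe that, when $x_1>1/2$,
\begin{equation}\label{stepbias}
m^\star(\bx)-Tm^\star(\bx)=2\,\E\,\frac{|I_1(\bx)\cap[0,1/2]|}{|I_1(\bx)|}.
\end{equation}
The event $K_1(k)=0$ contributes $q^k$, so $\|m^\star-Tm^\star\|^2\ge q^{2k}/2$.

Let $\Xi'$ be the product $\Xi(\bx)$ without its root factor. By \eqref{beta} and Markov's inequality, there is a constant $C_1\ge1$ such that $\Xi'\le C_1$ with probability at least $1/2$, given $\theta$ and the root cut $B$. Let $\delta=a^{-1/2}/(4C_1)$ and $x_1\in(1/2,1/2+\delta)$. Consider the event
\[
\theta_1=1,\qquad K_1(k)\le\frac{k+1}2,\qquad B\in\Big(\frac12+\delta,\frac12+2\delta\Big),\qquad\Xi'\le C_1 .
\]
The first two conditions hold with probability at least $1/(2d)$, since $d\ge2$. By Stirling's formula, the density of $B$ is at least $c\sqrt a$ on $[1/2,1/2+a^{-1/2}/2]$. The event thus has probability at least $c$. On it, $I_1(\bx)\subset[0,1/2+2\delta]$ and
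\[
|I_1(\bx)|\ge2^{-K_1(k)}/C_1\ge a^{-1/2}/C_1=4\delta,
\]
so at least half of $I_1(\bx)$ lies in $[0,1/2]$. Hence \eqref{stepbias} is at least $c$ on a slab of width $\delta$, and $\|m^\star-Tm^\star\|^2\ge ca^{-1/2}$. We conclude with \eqref{decomp}.
\end{proof}

We now state the perturbation bound used above. The second inequality has no factor that grows with $t$, which is what allows leaves of bounded size.

\begin{lemma}\label{L-key}
For every $m\in\mathbb L^2([0,1]^d)$,
\begin{align}
\E\|Gm\|_\theta&\le Cb_k\sum_{t=0}^k\sqrt{t+1}\,\rho_t\,q^{t-k},\label{key1}\\
\|Tm-Pm\|&\le Cb_k\sum_{t=0}^k\ln(a2^{-t})\,\rho_t\,q^{t-k},\label{key2}\\
\E r_k&\le C\sqrt k\,b_k.\label{rk}
\end{align}
\end{lemma}

Its proof rests on two further lemmas. The first works with fixed directions, and the second averages over them. Define the mutually orthogonal projections
\[
\Delta_u=\Pi^0_{u+1}-\Pi^0_u\quad(0\le u<k),\qquad\Delta_k=\mathrm{Id}-\Pi_k^0,
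\]
and, for $0\le t\le u\le k$,
\[
Z_{t,u}=\sum_{h=1}^d2^{(K_h(u)-K_h(t))/2},\qquad\mu_u=\sum_{t=0}^u\rho_tZ_{t,u}.
\]

\begin{lemma}\label{L-fixed}
Let $f\in\mathbb L^2([0,1]^d)$ be deterministic given $\theta$.
\begin{enumerate}
\item[(a)] For $0\le u\le k$, $\|G\Delta_uf\|_\theta\le C\mu_u\|\Delta_uf\|$.
\item[(b)] If $i\ge1$ and $Q_{\ell,K_\ell(k)+i-1}f=0$, then $\|Gf\|_\theta\le C2^{-i/2}\|f\|$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L-fixed}]
$(a)$ Suppose that $[y,z]$ is cut at relative position $B$ and that $[y^0,z^0]$ is cut at its midpoint. The two cuts differ by at most
\[
\max(|y-y^0|,|z-z^0|)+|B-1/2|(z^0-y^0).
\]
Let $w$ have length $s\le k$, and let $I$ and $I^0$ be the $h$-th sides of $A_w$ and $A_w^0$. By induction, their corresponding endpoints differ by at most $\kappa_{w,h}|I^0|$, where
\[
\kappa_{w,h}=\sum_{t<s}|B_{w|t}-1/2|\,2^{K_h(s)-K_h(t)} .
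\]
It follows that
\[
\frac{|I\cap I^0|}{\sqrt{|I||I^0|}}\ge\frac{|I\cap I^0|}{|I\cup I^0|}\ge1-2\kappa_{w,h}.
\]
Let $e_w$ and $e_w^0$ be the indicators of $A_w$ and $A_w^0$, normalized in $\mathbb L^2$, and let $\kappa_w=\sum_h\kappa_{w,h}$. Taking the product over $h$ of the left-hand sides, which lie in $[0,1]$, we get $\langle e_w,e_w^0\rangle\ge1-2\kappa_w$. Thus $\|e_w-e_w^0\|^2\le4\kappa_w$. Now
\[
(\Pi_s-\Pi_s^0)f=\sum_w\big(\langle f,e_w\rangle e_w-\langle f,e_w^0\rangle e_w^0\big).
\]
The term $w$ is supported on $A_w\cup A_w^0$ and has norm at most $2\|e_w-e_w^0\|\,\|f\one_{A_w\cup A_w^0}\|$. Almost every point lies in at most two of these supports. Hence
\[
\|(\Pi_s-\Pi_s^0)f\|^2\le32\int f(\bx)^2\big(\kappa_{w(\bx)}+\kappa_{w^0(\bx)}\big)\,d\bx,
\]
where $\bx\in A_{w(\bx)}\cap A^0_{w^0(\bx)}$. The bound \eqref{beta} applies along both paths, so
\begin{equation}\label{level}
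\|(\Pi_s-\Pi_s^0)f\|_\theta^2\le C\|f\|^2\sum_{t<s}\rho_t^2\sum_{h=1}^d2^{K_h(s)-K_h(t)} .
\end{equation}
Taking $s=k$ proves $(a)$ for $u=k$. If $u<k$ and $f=\Delta_uf$, then $\Pi_k^0f=\Pi^0_{u+1}f=f$. Since the median partitions are nested,
\[
\|Gf\|=\|\Pi_kf-f\|\le\|\Pi_{u+1}f-f\|=\|(\Pi_{u+1}-\Pi_{u+1}^0)f\| .
\]
We apply \eqref{level} with $s=u+1$, for which the double sum is at most $2\mu_u^2$.

$(b)$ Here $\Pi_k^0f=0$, so $Gf=\Pi_kf$. Along the coordinate $\ell$, the function $f$ has zero integral on each dyadic interval of length $2^{1-i-K_\ell(k)}$. Its integral over a leaf thus reduces to its integral over two end slabs of at most that thickness. By the Cauchy--Schwarz inequality and \eqref{xi},
\[
\langle f,e_w\rangle^2\le2^{2-i}\int_{A_w}f(\bx)^2\,\Xi(\bx)\,d\bx .
\]
It remains to sum over the leaves and use \eqref{xi} again.
\end{proof}

\begin{lemma}\label{L-dir}
Let $0\le t\le k$ and $\ell'\in\{1,\dots,d\}$. Let $\gamma\in\ell^2(\N)$ be deterministic and nonnegative, and let $J$ be an $\N$-valued function of $(\theta_{t+1},\dots,\theta_k)$. Then
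\[
\sum_{u=t}^k\E\big[Z_{t,u}\,r_u\,\gamma(K_{\ell'}(t)+J)\big]\le Cq^{t-k}b_k\|\gamma\|_{\ell^2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L-dir}]
Let $\phi_\ell(j)=\|m-Q_{\ell,j}m\|$. This is nonincreasing in $j$, and $r_u\le\sum_\ell\phi_\ell(K_\ell(u))$. Fix $\ell$ and $u$, and put $y(j)=\P[K_\ell(u)=j]\,\phi_\ell(j)$. By \eqref{haar},
\[
\|y\|_{\ell^2}^2=\sum_{i\ge1}\|H_{\ell,i}m\|^2\sum_{j<i}\P[K_\ell(u)=j]^2\le\sum_{i\ge1}\|H_{\ell,i}m\|^2\,\P[K_\ell(u)<i]^2\le b_u^2 .
\]
Let $s=u-t$ and $D=K_\ell(u)-K_\ell(t)$, and let $F$ be the distribution function of $D$. For each $0\le i\le s$, choose $i^*\le i$ such that $\P[D=i^*]\ge F(i)/(s+1)$. Since $\phi_\ell(j+i)\le\phi_\ell(j+i^*)$ and $\P[K_\ell(u)=j+i^*]\ge\P[K_\ell(t)=j]\,\P[D=i^*]$,
\begin{equation}\label{shift}
\P[K_\ell(t)=j]\,\phi_\ell(j+i)\le\frac{s+1}{F(i)}\,y(j+i^*).
\end{equation}

Consider the matrix $\Gamma(j,j')=\P[K_{\ell'}(t)=j'\,|\,K_\ell(t)=j]$, $0\le j,j'\le t$. Its rows sum to $1$. It is the identity if $\ell'=\ell$. Otherwise, its column sums are
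\[
\sum_{j=0}^t\P\Big[\mathrm{Bin}\Big(t-j,\frac1{d-1}\Big)=j'\Big]\le d-1,
\]
because $d-1$ is the expected time that the corresponding Bernoulli walk spends at $j'$. By Schur's test, $\Gamma$ has operator norm at most $\sqrt d$.

Conditioning on $\theta_{t+1},\dots,\theta_k$ fixes $D$, $J$ and $Z_{t,u}$. By \eqref{shift}, the conditional expectation of $\phi_\ell(K_\ell(u))\,\gamma(K_{\ell'}(t)+J)$ is at most
\[
\frac{s+1}{F(D)}\sum_{j,j'}y(j+D^*)\,\Gamma(j,j')\,\gamma(j'+J)\le\frac{\sqrt d\,(s+1)}{F(D)}\,b_u\|\gamma\|_{\ell^2}.
\]

Next, let $\zeta=1+(\sqrt2-1)/(d-1)$. For $h\ne\ell$, the increment $K_h(u)-K_h(t)$ has law $\mathrm{Bin}(s-D,1/(d-1))$ given $D$. The $h$-th term of $Z_{t,u}$ thus has conditional expectation at most $\zeta^s$. For $h=\ell$, we have $\E[2^{D/2}\,|\,D\le i]\le\E2^{D/2}\le\zeta^s$. Hence
\[
\E\,\frac{Z_{t,u}}{F(D)}\le\sum_{i=0}^s\E[Z_{t,u}\,|\,D\le i]\le d(s+1)\zeta^s .
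\]
The term $u$ in the statement is therefore at most $C(s+1)^2\zeta^sb_u\|\gamma\|_{\ell^2}$.

Finally, the event in \eqref{haar} persists for one more step with conditional probability at least $q$. Thus $b_{u+1}\ge qb_u$, and $b_u\le q^sq^{t-k}b_k$. Since $\zeta q=1-(2-\sqrt2)/d<1$, the sum over $s$ is bounded as claimed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L-key}]
Lemma \ref{L-dir} with $J=0$ and $\gamma=\one_{\{0,\dots,t\}}$ gives
\[
\sum_{u=t}^k\E[Z_{t,u}r_u]\le C\sqrt{t+1}\,q^{t-k}b_k .
\]
The case $t=k$ is \eqref{rk}. The operator $G$ vanishes on constants and $\|\Delta_um\|\le r_u$. Lemma \ref{L-fixed}$(a)$ thus gives $\|Gm\|_\theta\le C\sum_u\mu_ur_u$, and \eqref{key1} follows.

We prove \eqref{key2} by duality. Let $\bar G=\E[G\,|\,\theta]$. This operator is self-adjoint, it vanishes on constants, and $\E\bar G=T-P$. By Jensen's inequality, it satisfies both bounds of Lemma \ref{L-fixed}. Fix $g$ with $\|g\|=1$ and let $\gamma_\ell(j)=\|H_{\ell,j}g\|$, so that $\|\gamma_\ell\|_{\ell^2}=1$. Decompose
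\[
g=\int g+\sum_{u'<k}\Delta_{u'}g+\sum_{\ell=1}^d\sum_{i\ge1}g_{\ell,i},\qquad g_{\ell,i}=H_{\ell,K_\ell(k)+i}\prod_{h<\ell}Q_{h,K_h(k)}\,g .
\]
These pieces satisfy
\[
\|\Delta_{u'}g\|\le\sum_\ell\gamma_\ell(K_\ell(u')+1),\qquad\|g_{\ell,i}\|\le\gamma_\ell(K_\ell(k)+i).
\]
We may apply $\bar G$ to either side of an inner product. Since $Z_{t,u}$ is at least $1$ and nondecreasing in $u$, Lemma \ref{L-fixed} yields
\begin{align*}
|\langle\bar G\Delta_um,\Delta_{u'}g\rangle|&\le C\mu_{\min(u,u')}\,r_u\|\Delta_{u'}g\|\\
&\le C\sum_\ell\sum_{t\le\min(u,u')}\rho_t\,Z_{t,u}\,r_u\,\gamma_\ell(K_\ell(u')+1),\\
|\langle\bar G\Delta_um,g_{\ell,i}\rangle|&\le C\min(\mu_u,2^{-i/2})\,r_u\|g_{\ell,i}\|\\
&\le C\sum_{t\le u}\min(\rho_t,2^{-i/2})\,Z_{t,u}\,r_u\,\gamma_\ell(K_\ell(k)+i).
\end{align*}
In each term, the argument of $\gamma_\ell$ has the form $K_\ell(t)+J$ required by Lemma \ref{L-dir}. Take expectations and sum first over $u$. We obtain
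\[
|\langle(T-P)m,g\rangle|\le Cb_k\sum_{t=0}^kq^{t-k}\Big[(k-t)\rho_t+\sum_{i\ge1}\min(\rho_t,2^{-i/2})\Big].
\]
Since $\rho_t^{-4}=a2^{-t}\ge4\cdot2^{k-t}$, the bracket is at most $C\rho_t\ln(a2^{-t})$.
\end{proof}

It remains to bound the noise term. The upper bound follows the multinomial overlap idea of \citet{Kl21}, used for interpolating median forests by \citet{ABS23}. The lower bound is a counting argument in the spirit of \citet{LJ06}.

\begin{lemma}\label{L-noise}
For every $\bx$, we have $c\,v_{n,k}\le\E\sum_iW_i(\bx)^2\le C\,v_{n,k}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L-noise}]
Take two trees that are independent given the data. Let $K$ and $K'$ be their vectors of direction counts at depth $k$, and $\mathcal L$ and $\mathcal L'$ the index sets of their leaves at $\bx$. By \eqref{counts},
\[
\E\sum_iW_i(\bx)^2\le(2^{k+1}/a)^2\,\E|\mathcal L\cap\mathcal L'| .
\]
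Condition on both sequences of directions. Let $\nu(\by)=\max_\ell2^{K_\ell}|y_\ell-x_\ell|$, and define $\nu'$ in the same way from $K'$. By symmetry, it is enough to count the indices $i\in\mathcal L\cap\mathcal L'$ such that $\nu'(\bX_i)\le\nu(\bX_i)$. By \eqref{xi}, they satisfy $\nu'(\bX_i)\le\Xi_+(\bx)$, where $\Xi_+$ refers to the first tree.

The first leaf contains at most $a2^{-k}$ points. Each of them belongs to the second subsample with probability $a/n$, independently of the data and of the first tree. Given the cuts of the first tree, each of them is uniform on the leaf, and so satisfies $\nu'(\bX_i)\le\Xi_+(\bx)$ with probability at most $2\,\Xi(\bx)\,2^{K_\ell-K'_\ell}$, for every $\ell$. Some $\ell$ satisfies $K'_\ell-K_\ell\ge|K-K'|_1/(2d)$. Therefore
\[
\E\sum_iW_i(\bx)^2\le C\,\frac{2^k}n\,\E2^{-|K-K'|_1/(2d)}\le C\,\frac{2^k}n\max_{\bj}\P[K=\bj]\le Cv_{n,k},
\]
where the last step is Stirling's formula for the multinomial law.

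For the lower bound, choose a constant $C_2$ such that, with probability at least $1/2$, both $\Xi(\bx)\le C_2$ and $\max_\ell|K_\ell-k/d|\le C_2\sqrt k$. Let $U$ be the union of the boxes $\prod_\ell[x_\ell-C_22^{-j_\ell},x_\ell+C_22^{-j_\ell}]$ over the $\bj\in\N^d$ with $\sum_\ell j_\ell=k$ and $\max_\ell|j_\ell-k/d|\le C_2\sqrt k$. Then $|U|\le Ck^{(d-1)/2}2^{-k}$, and the leaf of $\bx$ lies in $U$ with probability at least $1/2$. By the Cauchy--Schwarz inequality,
\[
\frac14\le\Big(\E\sum_iW_i(\bx)\one_{\bX_i\in U}\Big)^2\le n|U|\ \E\sum_iW_i(\bx)^2 .\qedhere
\]
\end{proof}

We end with the proofs of the remaining statements of Section \ref{S-res}.

\begin{proof}[Proof of Corollary \ref{C-high}]
Here $\lambda=2$, so $\lambda^k/a\le1/4$. For $k\in\mathcal K_n$, distinguishing whether $2^k\le\sqrt n$ or not gives $n2^{-k}\ge\min(\sqrt n,(\log_2n)^2)$. For large $n$, Theorem \ref{T-main}$(ii)$ thus applies with $a=n$ to every $k\in\mathcal K_n$. Comparing with $(i)$ and $(ii)$ for general $a$ gives the first two inequalities. For large $n$, we also have $2L2^k\le n$ for all $k\in\mathcal K_n$, and we may take minima.
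\end{proof}

\begin{proof}[Proof of Corollary \ref{C-low}]
For fixed $\beta>0$,
\[
\min_{k\in\mathcal K_n}\big(2^{-\beta k}+\sigma^2v_{n,k}\big)\asymp\tilde n^{-\beta/(1+\beta)},
\]
and this order is reached when $2^k\asymp\tilde n^{1/(1+\beta)}$. We apply this to \eqref{step}. For $a=n$, take $\beta=-2\log_2q$. For $a\asymp2^k$, take $\beta=\min(-2\log_2q,1/2)$. Finally, $\tau>1/3$ if and only if $q^{-4}>2$, that is, $d\le6$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P-one}]
When $a=n$, the forest is a single tree. Its noiseless version is constant on $2^k$ intervals, so its squared distance to $m$ is at least $4^{-k}/12$. The noise adds at least $\sigma^22^k/n$. Hence $\Rp\ge cn^{-2/3}$.

Now let $M=L+1$ and $a=M2^k-1$. The cuts are the subsample points whose ranks are multiples of $M$. Let $S\sim\mathrm{Bin}(a,x)$ be the number of subsample points to the left of $x$, and let $r\in\{0,\dots,M-1\}$ be its residue modulo $M$. Given $S$, the expected distances from $x$ to the left and right ends of its leaf are
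\[
\frac{x(r+1)}{S+1}\qquad\text{and}\qquad\frac{(1-x)(M-r)}{a-S+1}.
\]
If $S'\sim\mathrm{Bin}(a+1,x)$, then for $0\le s\le a$,
\[
\frac{x\,\P[S=s]}{s+1}=\frac{\P[S'=s+1]}{a+1},\qquad\frac{(1-x)\,\P[S=s]}{a-s+1}=\frac{\P[S'=s]}{a+1}.
\]
For every $M$-th root of unity $z\ne1$, we have $|\E z^{S'}|=|1-x+xz|^{a+1}\le e^{-cax(1-x)}$. The residue of $S'$ is thus uniform up to an error of this order, and the probabilities $\P[S'=0]$ and $\P[S'=a+1]$ obey the same bound. Both expected distances therefore equal
\[
\frac1{a+1}\Big(\frac{M+1}2+O\big(e^{-cax(1-x)}\big)\Big).
\]
The bias at $x$ is half their difference, so its integrated square is $O(a^{-3})$. By the variance bound for $U$-statistics, the variance is at most $(1+\sigma^2)a/n$. We conclude by taking $2^k\asymp n^{1/4}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-lip}]
Let $K$ and $K'$ be independent $\mathrm{Bin}(k,1/d)$ variables. The probability of a union lies between the largest of the probabilities and their sum, so \eqref{haar} gives
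\[
b_k^2\asymp\sum_{j\ge1}\P[K<j]^2\sum_{\ell=1}^d\|H_{\ell,j}m\|^2 .
\]
Since $m$ is Lipschitz, $2^{j+1}|H_{\ell,j}m|$ is uniformly bounded for $j\ge1$ and converges almost everywhere to $|\partial_\ell m|$. As $m$ is not constant, the inner sum is $O(4^{-j})$, and it is of exact order $4^{-j}$ for $j$ beyond some $j_0$. Moreover,
\[
\sum_{j\ge1}4^{-j}\,\P[K<j]^2=\frac13\,\E\big[2^{-K-K'}2^{-|K-K'|}\big]=\frac13\Big(1-\frac1{2d}\Big)^{2k}\E2^{-|\tilde K-\tilde K'|},
\]
where $\tilde K$ and $\tilde K'$ are independent $\mathrm{Bin}(k,1/(2d-1))$ variables. By the local limit theorem, the last expectation is of order $k^{-1/2}$. The terms $j\le j_0$ contribute $O(k^{2j_0}q^{2k})$, which is negligible. Since also $b_k\ge q^kb_0>0$, we get, for all $k\ge1$,
\[
b_k^2\asymp k^{-1/2}\Big(1-\frac1{2d}\Big)^{2k}.
\]
Insert this in \eqref{exact}. The minimum over $k$ has the stated order, which is reached when $2^k\asymp(n(\ln n)^{(d-2)/2})^{1-\alpha}$.
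\end{proof}

\end{document}
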